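# Nested additive quantile regression with repeated covariates: width, minimax rates and tests

Claude

*Autonomous unpublished manuscript*

**Abstract** We study conditional quantile functions that are built from sums and univariate links along a tree, where a covariate may enter several times. The quantile function is Hölder smooth of order $s$, but its constituents are only continuous. The conditional distribution function has slope bounded above and below at the quantile. To each tree we attach an integer $w$, its width. For $s\le 1$ the minimax rate of estimation is $n^{-s/(2s+w)}$, up to logarithms. If moreover $w$ is smaller than the number $d$ of covariates and the design density is bounded above and below, the minimax rate for testing the model is $\max\{n^{-2s/(4s+d)},n^{-s/(2s+w)}\}$, again up to logarithms. For $s>1$ the effective dimension lies between $w$ and $w+s-1$, and it equals $w$ under an explicit condition on the tree. Hence, for every $s$, a family of such models escapes the curse of dimensionality if and only if its width is bounded.

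**Keywords** Quantile regression · Additive models · Unknown link · Metric entropy · Minimax testing

## 1 Introduction

Additive models are popular because they can be estimated at the rate of a univariate problem [see Stone (1985), and for quantiles Horowitz and Lee (2005) or Dette and Scheder (2011)]. Since this gain depends on the model being correct, Dette, Guhlich and Neumeyer (2015) constructed a test for additivity of a conditional quantile. A rejection does not mean that low-dimensional rates are lost. All three alternatives in their simulation study are functions of $x_1+\dots+x_4$, and two become additive after a monotone transformation of the response. The question behind the test is therefore which structural hypotheses remove the curse of dimensionality, and how well they can be tested.

Horowitz and Mammen (2007) obtained the univariate rate, also for quantiles, in models made of arbitrarily nested sums and unknown links. A covariate may occur several times in these models, and repetitions do not affect the rate. Other composite models were treated by Juditsky et al. (2009), Baraud and Birgé (2014), Schmidt-Hieber (2020) and Kohler and Langer (2021). All these results assume that each constituent function is smooth.

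This assumption does not follow from smoothness of the quantile function. For example, if the functions $u_j\ge0$ are Lipschitz, then $(\sum_j u_j(x_j)^p)^{1/p}$ is Lipschitz uniformly in $p\ge1$, while its link has Hölder exponent $1/p$. Nor can the assumption simply be dropped. By the theorem of Kolmogorov (1957), one particular nested model with continuous constituents contains every continuous function. At the other extreme, the functions $\psi(f_1(x_1)+\dots+f_d(x_d))$ are nowhere dense [see Arnol'd (1957) and Buck (1982)]. We know of no quantitative theory for the models between these extremes.

In this paper only the quantile function itself is assumed to be smooth. Repetitions of covariates then have a price. For each subformula, count the covariates that it shares with the rest of the formula, and add one if it also has a covariate of its own. The largest of these numbers is the *width* $w$. For smoothness $s\le1$, we show that every nested additive model is as hard to estimate as a function of exactly $w$ variables, up to logarithms. The width also determines the optimal rate for testing the model, with a change of regime at $w=d/2$. For $s>1$ the effective dimension lies between $w$ and an explicit number $w_s\le w+s-1$. The two agree for many trees, but not for all, and we do not close the remaining gap.

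Several ideas come from elsewhere. Comparing the sizes of classes of superpositions goes back to Vitushkin (1954), who required smooth constituents. The width resembles the branchwidth of Robertson and Seymour (1991). Our upper bound counts orderings of sums by hyperplane arrangements, as in Fredman (1976), and contains a regularity lemma in the spirit of Járai (2005). Our lower bounds use Kolmogorov's coding of separated cubes and the moment matching of Lepski et al. (1999). The closest work on testing is Ai, Chen and Wu (2026), who show for instrumental quantile models that a complex null class can slow down the separation rate. The complexity of the class is an input to their theory, and here it is the quantity to be determined.

Section 2 introduces the models, an estimator and a test statistic. Section 3 states the main results, and Sect. 4 gives consequences and examples. The theorems are proved in Appendices A, B and C.

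## 2 Preliminaries: trees, width and a restricted estimator

Let $(X_i,Y_i)$ be independent copies of $(X,Y)\in[0,1]^d\times\mathbb R$. Fix $\tau\in(0,1)$. We write $F(y|x)$ for the conditional distribution function and $Q(x)$ for its $\tau$-quantile.

For $s>0$ put $r=\lceil s\rceil-1$. Let $\Sigma(s)$ be the set of functions on $[0,1]^d$ whose restrictions to axis-parallel lines have derivatives of orders $0,\dots,r$ bounded by one, the last being Hölder continuous with exponent $s-r$ and constant one. Other radii are obtained by rescaling $Y$.

**The models.** Let $\mathcal T$ be a rooted tree in which each inner vertex has at least two children. Each leaf is labelled by a covariate, and labels may be repeated. Each inner vertex is marked *additive* or *general*. A function $h_v$ is attached to every vertex $v$ as follows.

- At a leaf with label $j$, $h_v$ is a function of $x_j$.
- At an additive vertex with children $c_1,\dots,c_m$, $h_v=\psi_v(h_{c_1}+\dots+h_{c_m})$.
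- At a general vertex, $h_v=\psi_v(h_{c_1},\dots,h_{c_m})$.

The leaf functions and the $\psi_v$ are arbitrary continuous real functions. Let $\mathcal C(\mathcal T)$ be the set of functions obtainable at the root, and put
$$
\mathcal Q=\mathcal Q(\mathcal T,s)=\Sigma(s)\cap\overline{\mathcal C(\mathcal T)},
$$
where the bar denotes uniform closure.

A general vertex whose children are leaves with distinct labels is called an *interaction term*. The tree is *nested additive* if it has no other general vertices. These trees include all models of Horowitz and Mammen (2007). Arbitrary general vertices give hierarchical composition models.

**The width.** Consider the covariates that label leaves below $v$. Those that also label a leaf not below $v$ form the *boundary* $B(v)$. The others form the *interior* $I(v)$. For an inner vertex, let $D(v)$ be the set of interior covariates that occur below at least two children, and let $p(v)$ be the number of children with nonempty interior. Then, with $c$ running over the children,
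$$
B(v)\cup D(v)=\bigcup_c B(c),\qquad I(v)=D(v)\cup\bigcup_c I(c), \tag{1}
$$
and the second union is disjoint.

At a leaf put $w(v)=w_s(v)=1$. At an additive vertex put
$$
w(v)=|B(v)|+\min\{1,|I(v)|\},
$$
$$
w_s(v)=|B(v)|+\min\big\{\max(1,s),\ |D(v)|+\min(1,p(v))\big\}.
$$
At a general vertex put
$$
w(v)=|B(v)|+\max\big\{\min(1,|I(v)|),\ p(v)\big\},\qquad w_s(v)=|B(v)|+|D(v)|+p(v).
$$
The *width* of the tree is $w=\max_v w(v)$, and we set $w_s=\max_v w_s(v)$. Always $w\le w_s\le d$. At an interaction term, $w(v)$ and $w_s(v)$ both equal the number of arguments. Therefore every nested additive tree satisfies
$$
w_s=w\quad(s\le1),\qquad w_s\le w+s-1\quad(s>1). \tag{2}
$$
Throughout, $\ell\ge2$ is an integer that bounds both $d$ and the number of vertices.

**Assumption 1** We have $Q\in\Sigma(s)$. For a fixed $\kappa\ge 8/\min(\tau,1-\tau)$, all $x$ and all $|t|\le1/\kappa$,
$$
|t|/\kappa\le|F(Q(x)+t\,|\,x)-\tau|\le\kappa|t|.
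$$

**Assumption 2** The vector $X$ has a density $f$ with $1/\kappa\le f\le\kappa$.

No smoothness of $f$ or of a conditional density is required.

**The procedures.** Let $\mathcal H\subset\mathcal Q$ be any class containing the zero function. The main case is $\mathcal H=\mathcal Q$. Let $\mathcal N_n\subset\mathcal H$ be a smallest net for $\mathcal H$ in the supremum norm with radius $\delta_n=\frac12n^{-s/(2s+w_s)}$. Define
$$
\hat Q\in\operatorname*{argmin}_{q\in\mathcal N_n}\sum_{i=1}^n\varrho_\tau(Y_i-q(X_i)),\qquad \varrho_\tau(u)=u(\tau-1\{u\le0\}).
$$

To test $H_0:Q\in\mathcal H$ we take a sample of size $2n$. On its second half we compute the kernel statistic of Zheng (1998) and Dette et al. (2015),
$$
Z_n=\frac{\sum_{i\ne j}L_{ij}\hat R_i\hat R_j}{\tau(1-\tau)\big(2\sum_{i\ne j}L_{ij}^2\big)^{1/2}},\qquad \hat R_i=1\{Y_i\le\hat Q(X_i)\}-\tau.
$$
Here $n<i,j\le2n$, $L_{ij}=L((X_i-X_j)/g)$ and $0/0=0$. The kernel $L$ is bounded, symmetric, nonnegative, supported in $[-1,1]^d$, and bounded away from zero near the origin.

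## 3 Asymptotic theory

Let $\mathcal N(\delta,\mathcal Q)$ be the smallest number of balls of radius $\delta$ in the supremum norm that cover $\mathcal Q$. The statistical results rest on the following theorem.

**Theorem 1** *Let $s>0$ and let $\mathcal T$ be any tree. There are constants $C,\gamma>0$, depending only on $s$ and $w_s$, such that for all $\delta\le1/2$*
$$
\log\mathcal N(\delta,\mathcal Q)\le C\,\big(\ell\log(1/\delta)\big)^{\gamma}\,\delta^{-w_s/s}.
$$
*Conversely, $\log\mathcal N(\delta,\mathcal Q)\ge c\,\delta^{-w/s}$ for some $c>0$ and all small $\delta$.*

**Theorem 2** *If Assumption 1 holds and $Q\in\mathcal H$, then for every distribution of $X$ and all $n\ge2$*
$$
E\int(\hat Q-Q)^2\,dP_X\le C(\ell\log n)^{\gamma}\,n^{-2s/(2s+w_s)},
$$
*where $C$ depends only on $s$, $w_s$ and $\kappa$. Conversely, for some $c>0$ and all large $n$, the maximal risk of any estimator is at least $c\,n^{-2s/(2s+w)}$. The maximum is taken over the laws that satisfy Assumption 1 with $Q\in\mathcal Q$ and uniform design.*

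**Remark 1** By (2), the exponents in both theorems match for every nested additive tree when $s\le1$. The lower bounds remain true if the closure is omitted from the definition of $\mathcal Q$ (see Lemma 5).

The tree need not be known. There are at most $(\ell+2)^{2\ell}$ marked and labelled trees of size at most $\ell$. So the upper bounds also hold for the union of all these models with $w_s$ at most a given value.

For the testing problem, fix $d$ and $\mathcal T$ and put
$$
\rho_n=n^{-2s/(4s+d)}+(\log n)^{\gamma}n^{-s/(2s+w_s)},\qquad g=(n\rho_n^2)^{-2/d}.
$$
Among the laws satisfying Assumptions 1 and 2, let $\mathcal P_0$ consist of those with $Q\in\mathcal H$. Let $\mathcal P_1(\rho)$ consist of those with $\inf_{q\in\mathcal H}\|Q-q\|\ge\rho$, where $\|\cdot\|$ is the norm of $L^2([0,1]^d)$. We write $u_{1-\alpha}$ for the standard normal $(1-\alpha)$-quantile.

**Theorem 3** *Let $s>0$ and $\alpha,\eta\in(0,1)$.*

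*(a) Uniformly over $\mathcal P_0$, $Z_n$ converges in distribution to the standard normal law.*

*(b) There is a constant $A$ such that $P(Z_n>u_{1-\alpha})\ge1-\eta$ for all laws in $\mathcal P_1(A\rho_n)$ and all large $n$.*

*(c) Suppose that $w_s<d$. There is $c>0$ such that, for large $n$, the two maximal error probabilities of any test of $\mathcal P_0$ against $\mathcal P_1(c\,n^{-2s/(4s+d)})$ add up to at least $1-\eta$. If $\mathcal H=\mathcal Q$, the same holds against $\mathcal P_1(c\,n^{-s/(2s+w)}/\log n)$.*

**Remark 2** If $d>2w_s$, the minimax separation rate is exactly $n^{-2s/(4s+d)}$. This is the classical rate for a simple hypothesis [see Ingster and Suslina (2003)]. If $\mathcal H=\mathcal Q$ and $d/2\le w=w_s<d$, testing the model is as hard as estimating it, up to logarithms. The second lower bound in (c) uses the fact that Assumption 1 allows discontinuous conditional densities.

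**Remark 3** The procedures require knowledge of $s$ and a search over a large net. They establish what is statistically possible, and we do not propose them as algorithms.

## 4 Consequences and examples

### 4.1 Which models avoid the curse of dimensionality

Fix $s>0$, and give each tree its smallest admissible $\ell$. Call a family of trees *tractable* if there are constants $C,c$ such that, for every tree in the family and every $\eta\in(0,1)$, any sample size $n\ge C(\ell/\eta)^c$ makes the minimax risk over $\mathcal Q$ under Assumption 1 at most $\eta$.

**Corollary 1** *Let $s>0$. Consider a family of nested additive trees, or a family whose general vertices have a bounded number of children. It is tractable if and only if its width is bounded.*

*Proof* By (1), a general vertex with $m$ children has $w_s(v)\le mw$. An additive vertex has $w_s(v)\le w+s$, and an interaction term has $w_s(v)=w(v)$. So $w_s$ is bounded if and only if $w$ is. Now apply both parts of Theorem 2. □

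**Corollary 2** *Let $s>0$. Suppose that all inner vertices are additive and that sibling leaves have distinct labels. The univariate rate $n^{-s/(2s+1)}$ is attainable over $\mathcal Q$ under Assumption 1, up to logarithms, if and only if no covariate is repeated.*

*Proof* Without repetitions all sets $B(v)$ and $D(v)$ are empty, so $w_s=1$. If a covariate is repeated, it occurs below two children of some vertex. One of these children, say $c$, is an inner vertex and thus involves at least two covariates. Since $B(c)\neq\emptyset$, we get $w(c)\ge2$. □

### 4.2 Some examples

Table 1 lists several models. Its last column gives values of $s$ for which $w_s=w$, so that our exponents are sharp.

**Table 1** Widths of some nested additive models

| Model | $w$ | Sharp for |
|---|---|---|
| $\psi(\sum_jf_j(x_j))$, or any nesting of sums without repetitions | $1$ | all $s$ |
| $\psi\{\psi_1(f_1(x_1)+f_2(x_2))+\psi_2(\tilde f_1(x_1)+f_3(x_3))\}$ | $2$ | all $s$ |
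| $\psi\{\sum_{j\le m}\tilde f_j(x_j)+\psi_1(\sum_{j\le d}f_j(x_j))\}$, $1\le m<d$ | $m+1$ | all $s$ |
| $\psi\{\sum_{j<d}\psi_j(f_j(x_j)+\tilde f_j(x_{j+1}))\}$, $d\ge3$ | $2$ | $s\le2$ |
| $\psi$ applied to a sum of interaction terms of order $m<d$ | $m$ | $s\le m$ |
| $\psi\{\psi_1(\sum_jf_j(x_j))+\psi_2(\sum_j\tilde f_j(x_j))\}$ | $d$ | all $s$ |

The second model is discussed by Horowitz and Mammen (2007, Sect. 4). It has effective dimension one if its constituents are smooth, and two if only $Q$ is smooth. The last row shows that two hidden units and an outer link already carry the full curse of dimensionality. A simple case that we leave open is the model with all pairwise interactions, an unknown link and $s>2$. We conjecture that its effective dimension is still two.

The first model contains the additivity hypothesis of Dette et al. (2015). It also contains the hypothesis that the conditional quantile is additive after some continuous, strictly increasing transformation of $Y$. For both hypotheses, Theorem 3 gives a rate-optimal test for all $s>0$ and $d\ge3$.

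## Appendix A: proof of Theorem 1

Fix $\varepsilon\in(0,1/2]$ and put
$$
N=\lceil\varepsilon^{-1/s}\rceil,\quad N'=\lceil\varepsilon^{-1/\min(s,1)}\rceil,\quad k=\max\{r,\lceil\log_2(1/\varepsilon)\rceil\},
$$
$$
J=2\ell k^2,\quad E=\lceil2k^2/\varepsilon\rceil,\quad K=\ell N(J+1).
$$
Let $\Pi_k$ denote the polynomials of degree at most $k$. We use Markov's inequality $\|P'\|_\infty\le2k^2\|P\|_\infty$ for $P\in\Pi_k$ on $[0,1]$. Constants $C$ depend only on $s$ until the last step of the upper bound.

A function $\Phi$ on a cube is called *regular* if it has three properties:

- $|\Phi|\le1$.
- On each axis-parallel segment of length at most $1/N$, it is within $\varepsilon$ of $\Pi_r$.
- On each such segment of length at most $1/N'$, it is within $\varepsilon$ of a constant.

Regularity is preserved when some variables are fixed. The letter $G$ always denotes a continuous function $\mathbb R\to[-1,1]$.

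The plan is to show that, once the boundary covariates of a vertex $v$ are fixed, every regular function of $h_v$ can be recovered from $K$ of its values. The recovery uses linear formulas drawn from a short list.

### Interpolation and staircases

**Lemma 1** *There are weights $\lambda_0(\theta),\dots,\lambda_J(\theta)$, which depend on $\theta\in[0,1]$ only through $\lfloor E\theta\rfloor$ and satisfy $\sum_j|\lambda_j(\theta)|\le1+1/\ell$, with the following property. If $|\varphi|\le1$ and $\varphi$ is within $e$ of $\Pi_k$ on $[0,1]$, then*
$$
\Big|\varphi(\theta)-\sum_j\lambda_j(\theta)\varphi(j/J)\Big|\le3e+\varepsilon .
$$

*Proof* For $P\in\Pi_k$, Markov's inequality gives $\|P\|_\infty\le\max_j|P(j/J)|+\|P\|_\infty/(2\ell)$. Hence $\|P\|_\infty\le(1+1/\ell)\max_j|P(j/J)|$. By the Hahn–Banach theorem there are weights of the stated norm that reproduce $P(\theta')$ at $\theta'=\lfloor E\theta\rfloor/E$ for all $P\in\Pi_k$. If $\|\varphi-P\|_\infty\le e$, then $|P(\theta)-P(\theta')|\le\varepsilon(1+e)$. The total error is at most $e+\varepsilon(1+e)+3e/2$. □

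Let $S$ be continuous on a cube of dimension at most $\ell$. A *staircase* for $S$ is a path from a minimizer to a maximizer that changes each coordinate once. Cut each move into $m$ equal segments, and call the values of $S$ at the endpoints *breakpoints*. They have the following property.

> **(S)** An interval $[t,t']$ in the range of $S$ with no breakpoint in its interior lies in the image of a single segment.

Indeed, for $t<t'$ take the first endpoint with value at least $t'$. Its predecessor has value at most $t$.

With $m=N'$, property (S) gives a first covering result at once.

**Lemma 2** *The range of $S$ is a union of at most $\ell N'$ closed intervals such that, whenever $G\circ S$ is regular, $G$ is within $\varepsilon$ of a constant on each of them.*

Next take $m=N$ and place $J+1$ equidistant points on each segment. Allowing repetitions, this gives *nodes* $z_1,\dots,z_K$. Every $t$ in the range of $S$ is attained on some segment. Lemma 1 therefore expresses $G(t)$ as a linear combination of the values $G(S(z_a))$, with error at most $4\varepsilon$ whenever $G\circ S$ is regular. The weight vector comes from a fixed list of at most $K(E+1)$ vectors. We call it the *address* of $t$.

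### Automatic regularity of a link

The next two lemmas are needed only for $s>1$. Put $M=4r^2+1$.

**Lemma 3** *Let $\varphi$ be continuous on $[0,1]$ with range containing $[t_0,t_0+\sigma]$, where $\sigma>0$. Suppose that $G(\varphi(\cdot)+u)$ is within $\varepsilon$ of $\Pi_r$ for every $u\in[u_0-\sigma,u_0+\sigma]$. Then $G$ is within $22k^3\varepsilon$ of $\Pi_k$ on the interval with centre $t_0+u_0$ and radius $\sigma/(24kM)$.*

*Proof* We may assume $t_0=u_0=0$ and $\sigma=1$. Put $\zeta=1/(2kM)$. Let $A$ be the density of a sum of $2k$ independent uniform variables on $[-\zeta/(2k),\zeta/(2k)]$. It is supported in $[-\zeta,\zeta]$ and bounded by $k/\zeta$, and its Fourier transform $\hat A$ takes values in $[0,1]$. With $\delta_0$ the unit mass at zero, define for $0\le j\le k$
$$
\mu_j=(\delta_0-A)^{*j},\qquad H_j=G*\mu_j .
$$
The function $\delta_0-\mu_j$ is supported in $[-j\zeta,j\zeta]$, and its transform $1-(1-\hat A)^j$ lies between $0$ and $j\hat A$. By Plancherel's theorem and the Cauchy–Schwarz inequality, the total variation of $\mu_j$ is at most
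$$
1+(2j\zeta)^{1/2}\,j\,(k/\zeta)^{1/2}\le3k^2 .
$$
Averaging the hypothesis against $\mu_j$ shows that $H_j(\varphi(\cdot)+u)$ is within $3k^2\varepsilon$ of $\Pi_r$ whenever $|u|\le1-j\zeta$.

Let $m_j=\sup\{|H_j(t)|:|t|\le\zeta+(k-j)M\zeta\}$. Fix $j<k$, $|t|\le\zeta+(k-j-1)M\zeta$ and $0<|\eta|\le\zeta$. Choose a subinterval $T\subset[0,1]$ that $\varphi$ maps onto $[0,M|\eta|]$, endpoints to endpoints. It contains a monotone sequence $x_0,\dots,x_M$ with $\varphi(x_i)=i|\eta|$. Two consecutive points satisfy $|x_{i+1}-x_i|\le|T|/M$.

Choose $u$ such that $\{\varphi(x_i)+u,\varphi(x_{i+1})+u\}=\{t,t-\eta\}$. Then $|u|\le|t|+M\zeta\le1-j\zeta$, and $\varphi+u$ maps $T$ into $[t-M\zeta,t+M\zeta]$. So the polynomial that approximates $H_j(\varphi+u)$ is bounded on $T$ by $m_j+3k^2\varepsilon$. Markov's inequality on $T$ yields
$$
|H_j(t)-H_j(t-\eta)|\le\frac{2r^2}{M}(m_j+3k^2\varepsilon)+6k^2\varepsilon\le\frac{m_j}2+9k^2\varepsilon .
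$$
Integrating against $A(\eta)$ gives $m_{j+1}\le m_j/2+9k^2\varepsilon$. Since $m_0\le1$ and $2^{-k}\le\varepsilon$, we obtain $|H_k|\le19k^2\varepsilon$ on $[-\zeta,\zeta]$.

Finally, $G-H_k=A*\sum_{j<k}H_j$, and the sum is bounded by $3k^3$. Differentiating $k$ of the uniform factors of $A$ bounds the $k$th derivative of $G-H_k$ by $3k^3(2k/\zeta)^k$. On $|t|\le\zeta/12$ the Taylor remainder is therefore at most $3k^3(k/6)^k/k!\le3k^3\varepsilon$. □

**Lemma 4** *Let $S=h_1+\dots+h_p$, where $p\le\ell$ and the $h_j$ are continuous functions of disjoint groups of at most $\ell$ variables. Let $V_j$ be a set of at most $K$ values of $h_j$. Then $V_1+\dots+V_p$ can be covered by at most $Ck\ell^2K$ closed, possibly degenerate, intervals in the range of $S$ such that, whenever $G\circ S$ is regular, $G$ is within $22k^3\varepsilon$ of $\Pi_k$ on each of them.*

*Proof* After translation $h_j$ has range $[0,R_j]$, and we may assume that $R_1$ is largest. Put $R=\sum_jR_j$ and $R'=R-R_1\le\ell R_1$. If $R'=0$, use $K$ degenerate intervals. Otherwise cover $0$ and $R$ by degenerate intervals, and take the breakpoints of a staircase for $h_1$ with $m=N$. There are at most $K$ of them.

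*Local pieces.* For $0<t<R$, the interval $\{b\in[0,R_1]:t-b\in[0,R']\}$ has length
$$
\omega(t)=\min\{t,\,R-t,\,R_1,\,R'\}.
$$
Let $T(t)$ be its middle third, and let $n(t)-1$ be the number of breakpoints in $T(t)$. Let $\Delta(t)$ be the half-open dyadic interval that contains $t$ and has length in $(\omega(t)/12,\omega(t)/6]$.

With $\sigma=\omega(t)/(6n(t))$, the set $T(t)$ contains an interval $[t_0,t_0+\sigma]$ without interior breakpoints. By (S), it lies in the image under $h_1$ of one segment of length at most $1/N$. For $t'\in\Delta(t)$ and $u_0=t'-t_0$ we have $[u_0-\sigma,u_0+\sigma]\subset[0,R']$, which is the range of $h_2+\dots+h_p$. So Lemma 3 applies around every such $t'$. Cutting the closure of $\Delta(t)$ into $12kMn(t)$ equal parts gives intervals with the required property.

*Counting.* Choose one representative $t\in V_1+\dots+V_p$ for each distinct $\Delta(t)$ that arises from this set. It remains to show that $\sum_tn(t)\le C\ell^2K$. Summing over dyadic lengths gives the following fact.

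> ($*$) The points $t$ of an interval of length at most $3\ell\rho$ that satisfy $\rho\le\omega(t)\le3\ell\rho$ produce at most $C\ell$ distinct intervals $\Delta(t)$.

Write $t=\sum_jt_j$ with $t_j\in V_j$. One of three cases occurs.

- If $\omega(t)=\rho:=\min(R_1,R')$, then $t\in[t_1,t_1+\ell\rho]$.
- If $\omega(t)=t$, then $t\in[\rho,\ell\rho]$ with $\rho=\max_jt_j$.
- If $\omega(t)=R-t$, then $R-t\in[\rho,\ell\rho]$ with $\rho=\max_j(R_j-t_j)$.

Each case involves at most $\ell K$ intervals. By ($*$) there are at most $C\ell^2K$ representatives.

Now suppose that a breakpoint $b$ lies in $T(t)$, and put $\rho=\min(b,R_1-b,R')$. Then $\rho\le\omega(t)\le3\rho$. The same three cases show that $t$ lies in $[b,b+3\ell\rho]$, $[0,3\rho]$ or $[R-3\rho,R]$. By ($*$), each breakpoint is counted for at most $C\ell$ representatives. The assertion follows. □

### Induction over the tree

Say that an approximation by a linear combination has *order $m$* if the absolute weights sum to at most $(1+1/\ell)^m$ and the error is at most $67k^3\varepsilon\,m(1+1/\ell)^m$. When approximations are substituted into the terms of another one, the orders add. An application of Lemma 1 with $e\le22k^3\varepsilon$ has order one.

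Let $\Gamma=\{j/(NJ):0\le j\le NJ\}$, so that $|\Gamma|\le K$. For $y\in\Gamma^{B(v)}$, let $\mathcal G(v,y)$ be the set of regular functions on $[0,1]^{I(v)}$ of the form $x\mapsto G(h_v(y,x))$. Let $\nu(v)$ be the number of vertices in the subtree at $v$.

**Proposition 1** *For each vertex $v$ there is a set $\mathcal L_v$ of maps $\Lambda:\Gamma^{B(v)}\times[0,1]^{I(v)}\to\mathbb R^K$, not depending on the constituents, with*
$$
\log|\mathcal L_v|\le C\,\nu(v)\,\ell^3k^3K^{w_s}\log(KE) \tag{3}
$$
*and the following property. For any constituents there exist $\Lambda\in\mathcal L_v$ and points $z_a(y)\in[0,1]^{I(v)}$ such that*
$$
\Phi(x)\approx\sum_{a=1}^K\Lambda_a(y,x)\,\Phi(z_a(y))
$$
*has order $|I(v)|+2\nu(v)$ for all $y$, all $x$ and all $\Phi\in\mathcal G(v,y)$.*

*Proof* If $I(v)=\emptyset$, use a single point with weight one. If $v$ is a leaf with nonempty interior, apply Lemma 1 on the intervals $[(i-1)/N,i/N]$. Now let $v$ be an inner vertex with $I(v)\ne\emptyset$, and assume the assertion for its children.

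*Step 1: reduction to finitely many points.* Let $\Phi\in\mathcal G(v,y)$. Apply Lemma 1 to each covariate in $D(v)$, which moves these covariates to grid values $y'\in\Gamma^{D(v)}$. By (1), the pair $(y,y')$ determines a grid value $y_c\in\Gamma^{B(c)}$ for every child $c$.

The covariates in $I(c)$ enter only through $h_c$. So $\Phi$, as a function of them with all others fixed, belongs to $\mathcal G(c,y_c)$. Applying the formulas of the children one after another approximates $\Phi(x)$ by a combination of its values at the points
$$
\xi(y,y',\mathbf a)=\big(y',\,(z^c_{a_c}(y_c))_c\big),\qquad\mathbf a=(a_c)_c .
$$
The weights depend only on $(y,x)$ and on the maps selected for the children. The number of indices $(y,y',\mathbf a)$ is at most $K^{|B(v)|+|D(v)|+p(v)}\le K^d$.

It remains to pass from these points to $K$ nodes for each $y$, by an approximation of order two, and to count the possible weights.

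*Step 2: general vertices, and additive vertices with $w_s(v)=|B(v)|+|D(v)|+p(v)$.* For each $y$ take the nodes of a staircase for $h_v(y,\cdot)$. For every index, record the address of $h_v(y,\xi(y,y',\mathbf a))$. The logarithm of the number of possible records is at most $K^{w_s}\log(K(E+1))$.

*Step 3: the other additive vertices.* Let $S_y=\sum_ch_c(y,\cdot)$ and take the nodes of a staircase for $S_y$. Absorbing $\psi_v$ into $G$, we have $\Phi=G\circ S_y$.

For each $y$ we cover the numbers $t(y,y',\mathbf a)=S_y(\xi(y,y',\mathbf a))$ by intervals $[\alpha_i(y),\beta_i(y)]$ on which $G$ is within $22k^3\varepsilon$ of $\Pi_k$. There are two cases.

- If $w_s(v)=|B(v)|+\max(1,s)$, use Lemma 2 and the bound $N'\le2K^{\max(1,s)}$.
- Otherwise $w_s(v)=|B(v)|+|D(v)|+1$. Use Lemma 4 for each $y'$.

In both cases the intervals do not depend on $G$, and their total number over all $y$ is at most $Ck\ell^2K^{w_s}$. By repeating intervals, we make their number the same for all $y$ and all constituents.

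For each $t=t(y,y',\mathbf a)$ take the first interval that contains it. Write $t=\alpha_i+\theta(\beta_i-\alpha_i)$, with $\theta=1$ if the interval is degenerate. Lemma 1 expresses $G(t)$ through the values of $G$ at $J+1$ equidistant points of the interval. The addresses of these points then lead to the nodes. The resulting approximation has order two.

Its weights are determined by two records. The first is the list of addresses of the $J+1$ points of every interval. The logarithm of the number of such lists is at most $Ck^3\ell^3K^{w_s}\log(KE)$.

The second record is the map $(y,y',\mathbf a)\mapsto(i,\lfloor E\theta\rfloor)$. There are too many indices to list its values one by one, and here additivity is used. Each $t(y,y',\mathbf a)$ is a prescribed sum of the numbers $h_c(y_c,z^c_a(y_c))$, and there are at most $\sum_cK^{w(c)}\le\ell K^{w_s}$ of these numbers. The map is determined by the signs of
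$$
t(y,y',\mathbf a)-\alpha_i(y)-\frac lE\big(\beta_i(y)-\alpha_i(y)\big),\qquad l=0,\dots,E .
$$
These are fixed linear forms in those numbers and the interval endpoints, that is, in $V\le Ck\ell^2K^{w_s}$ real variables. Their number $H$ satisfies $\log(2H+1)\le C\ell\log(KE)$.

Now $H$ linear forms in $V$ variables have at most $(2H+1)^V$ sign patterns in $\{-,0,+\}^H$. This follows by induction from the recursion $\pi(H,V)\le\pi(H-1,V)+2\pi(H-1,V-1)$ for the maximal number $\pi$ of patterns. So the second record contributes at most $Ck\ell^3K^{w_s}\log(KE)$. Adding the contributions of the children gives (3). □

### The upper bound

Let $Q\in\mathcal Q$ and choose $h\in\mathcal C(\mathcal T)$ with $\|h-Q\|_\infty\le\varepsilon$. By Taylor's theorem, $\Phi=h/2$ is regular. Apply Proposition 1 at the root, where the boundary is empty and the order is at most $3\ell$. Round the $K$ values $\Phi(z_a)$ to multiples of $\varepsilon$. This yields
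$$
\log\mathcal N(C\ell k^3\varepsilon,\mathcal Q)\le C\ell^4k^3K^{w_s}\log(KE).
$$
Given $\delta\le1/2$, put $\vartheta=\ell\log(1/\delta)$ and $\varepsilon=c_1\delta\vartheta^{-4}$. Then $k\le C(1+\log(1/c_1))\vartheta$, so the radius is at most $\delta$ if $c_1$ is small enough. Moreover $K\le C\vartheta^{4+4/s}\delta^{-1/s}$ and $\log(KE)\le C\vartheta$. The upper bound follows.

### The lower bound

From now on $N$ is an arbitrary positive integer. Let $\beta:\mathbb R\to[0,1]$ be infinitely differentiable, supported in $[1/4,3/4]$, with $\beta(1/2)=1$. For a set $W$ of covariates and $\mathbf i\in\{0,\dots,N-1\}^W$ put
$$
\beta^W_{\mathbf i}(x)=\prod_{j\in W}\beta(Nx_j-i_j),\qquad a=c_0N^{-s},
$$
where $c_0>0$ is a sufficiently small constant.

**Lemma 5** *There is a set $W$ of $w$ covariates such that $a\sum_{\mathbf i}\theta_{\mathbf i}\beta^W_{\mathbf i}\in\mathcal Q$ for all coefficients $\theta_{\mathbf i}\in[0,1]$. For coefficients in $\{0,1\}$ and another smooth bump shape, the corresponding functions lie in $\Sigma(s)\cap\mathcal C(\mathcal T)$.*

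*Proof* Membership in $\Sigma(s)$ is clear for small $c_0$. Choose $v$ with $w(v)=w$. The case of a leaf is trivial. Otherwise choose $W_0\subset I(v)$ with $w-|B(v)|$ elements, taken from the interiors of different children if there are at least two. Put $W=B(v)\cup W_0$.

Each boundary covariate has a leaf below $v$ and another leaf elsewhere. The first will encode the cell that contains the covariate. The second will switch the function off while the code changes. Enumerate $B(v)$ and assign leaf functions as follows.

- The $l$th boundary covariate gets, at a leaf below $v$, a continuous function equal to $2iN^{l-1}$ on the middle half of $[i/N,(i+1)/N]$.
- Each $j\in B(v)$ gets $b(Nx_j)$ at a leaf not below $v$, where $b\ge0$ is continuous with period one.
- Each $j\in W_0$ gets the function $x_j$ at one leaf.
- All other leaves get zero.

Let all inner vertices other than $v$ add their inputs, and compose the result at the root with a link $\psi$. We obtain the function
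$$
\psi\Big(\sum_{j\in B(v)}b(Nx_j)+h_v(x)\Big). \tag{4}
$$

Let $\mathcal X$ be the set where all boundary covariates lie in the middle halves of their cells. On $\mathcal X$, the argument of $\psi_v$ is a continuous injective function of $(\mathbf i_{B(v)},x_{W_0})$. By Tietze's theorem we can make $h_v$ equal on $\mathcal X$ to any continuous function $T(\mathbf i_{B(v)},x_{W_0})\ge0$, while keeping $h_v\ge0$ everywhere.

For the first assertion take $\psi(t)=ae^{-t}$, $b=-\log\max(\beta,\eta)$ on $[0,1]$, and, on cell $\mathbf i$,
$$
T=-\log\max\Big\{\theta_{\mathbf i}\prod_{j\in W_0}\beta(Nx_j-i_j),\ \eta\Big\}.
$$
On $\mathcal X$, the function (4) is within $(w+1)a\eta$ of the target. Off $\mathcal X$ it is at most $a\eta$, and the target vanishes. Now let $\eta\to0$.

For the second assertion take $b(t)=1+\cos2\pi t$ and $\psi=a\psi_0$, where $\psi_0$ is smooth, $\psi_0(0)=1$ and $\psi_0=0$ on $[1,\infty)$. Let $T=\min\{1,\sum_{j\in W_0}b(Nx_j)\}$ if $\theta_{\mathbf i}=1$, and $T=1$ otherwise. Then (4) equals $a\theta_{\mathbf i}\psi_0(\sum_{j\in W}b(Nx_j))$ on cell $\mathbf i$. □

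Binary coefficients give $2^{N^w}$ functions at mutual distance at least $a$. Choosing $N$ of order $\delta^{-1/s}$ completes the proof of Theorem 1.

## Appendix B: proof of Theorem 2

By Assumption 1 and monotonicity,
$$
c\le\frac{F(Q(x)+t|x)-\tau}{t}\le C\qquad(0<|t|\le2), \tag{5}
$$
with constants that depend only on $\kappa$. For $q\in\mathcal N_n$ let $\xi_q=\varrho_\tau(Y-q(X))-\varrho_\tau(Y-Q(X))$. Then $|\xi_q|\le|q(X)-Q(X)|\le2$ and
$$
E\xi_q=E\int_0^{q(X)-Q(X)}\{F(Q(X)+t|X)-\tau\}\,dt\asymp\int(q-Q)^2dP_X .
$$
In particular $E\xi_q^2\le CE\xi_q$. By Bernstein's inequality, with probability at least $1-e^{-t}$ the sample means satisfy
$$
|\bar\xi_q-E\xi_q|\le\tfrac12E\xi_q+C(1+t+\log|\mathcal N_n|)/n\qquad\text{for all }q\in\mathcal N_n .
$$
Compare $\hat Q$ with a net point within $\delta_n$ of $Q$ and integrate over $t$. This bounds the risk by $C\{\delta_n^2+(1+\log|\mathcal N_n|)/n\}$. Since $|\mathcal N_n|\le\mathcal N(\delta_n/2,\mathcal Q)$, Theorem 1 gives the upper bound.

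For the lower bound put $\tau_0=\min(\tau,1-\tau)$. Let $\chi$ equal one on $|y|\le\tau_0/2$, vanish on $|y|\ge\tau_0$, and be linear in between. For a function $q$ with $|q|\le\tau_0/4$, let $P_q$ be the law with uniform design and
$$
F(y|x)=\tau+y-q(x)\chi(y),\qquad-\tau\le y\le1-\tau. \tag{6}
$$
Its conditional density $1-q(x)\chi'(y)$ lies in $[1/2,3/2]$. Its quantile function is $q$, and $F(q(x)+t|x)=\tau+t$ for $|t|\le\tau_0/4$. The Kullback–Leibler divergence between $P_q$ and $P_{q'}$ is at most $C\|q-q'\|^2$.

Take $q$ from either binary family of Lemma 5, with $N=\lceil n^{1/(2s+w)}\rceil$. Neighbouring members have squared distance of order $a^2N^{-w}$, and $na^2N^{-w}\le c_0^2$. Assouad's lemma [Tsybakov (2009), Theorem 2.12] shows that the maximal risk is at least $ca^2$. □

## Appendix C: proof of Theorem 3

Constants may now depend on $d$, $\mathcal T$, $\tau$ and $L$. By the choice of $g$,
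$$
g\to0,\qquad g^s\le\rho_n,\qquad n^2g^d=\rho_n^{-4}\to\infty .
$$
Put $R_i(q)=1\{Y_i\le q(X_i)\}-\tau$ and $U(q)=\sum_{i\ne j}L_{ij}R_i(q)R_j(q)$. The variables $R_i(Q)$ are centred, independent, and independent of the design. Hence
$$
\sigma_n^2:=\operatorname{Var}U(Q)=2\tau^2(1-\tau)^2n(n-1)EL_{12}^2\asymp n^2g^d .
$$
The variance of $\sum_{i\ne j}L_{ij}^2$ is $O(n^3g^{2d}+n^2g^d)=o(\sigma_n^4)$. So the denominator of $Z_n$ is $\sigma_n(1+o_P(1))$, uniformly in the law.

### Proof of (a)

We use Theorem 2.1 of de Jong (1987). It states that a sum of degenerate pair terms in independent variables is asymptotically normal if the largest share of the variance involving a single index tends to zero and the standardized fourth moment tends to three.

The first condition holds by symmetry. In $EU(Q)^4$, a term vanishes unless each index occurs at least twice. Two disjoint doubled pairs contribute $(3+o(1))\sigma_n^4$. All other terms correspond to connected multigraphs on $j\in\{2,3,4\}$ indices and contribute $O(n^jg^{(j-1)d})=o(\sigma_n^4)$. Thus $U(Q)/\sigma_n$ is asymptotically standard normal along every sequence of laws under consideration.

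Fix $q\in\Sigma(s)$, and put $e=q-Q$ and $\Delta(x)=F(q(x)|x)-\tau$. Then
$$
EU(q)=n(n-1)\iint L\Big(\frac{x-x'}g\Big)\Delta(x)\Delta(x')f(x)f(x')\,dx\,dx'. \tag{7}
$$
The difference $U(q)-U(Q)$ is a U-statistic. By (5), its kernel has second moment at most $Cg^d\|e\|$. The conditional expectation of the kernel given the first observation is
$$
R_1(q)\int L\Big(\frac{X_1-x}g\Big)\Delta(x)f(x)\,dx,
$$
which has second moment at most $Cg^{2d}\|e\|^2$. Hoeffding's variance formula and (7) give
$$
\frac{|EU(q)|}{\sigma_n}\le C\frac{\|e\|^2}{\rho_n^2},\qquad
\frac{\operatorname{Var}(U(q)-U(Q))}{\sigma_n^2}\le C\Big(\frac{\|e\|^2}{\rho_n^2}+\|e\|\Big). \tag{8}
$$
Condition on the first half of the sample and take $q=\hat Q$. By Theorem 2, $E\|\hat Q-Q\|^2=o(\rho_n^2)$ uniformly over $\mathcal P_0$. This proves (a).

### Proof of (b)

Since $\hat Q\in\mathcal H$, the function $e=\hat Q-Q$ satisfies $\|e\|\ge A\rho_n$ and $e/2\in\Sigma(s)$. By (5), $\Delta f$ equals $e$ times a factor that lies between two positive constants. The negative part of $e(x)e(x')$ is at most $(e(x)-e(x'))^2/4$. Therefore
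$$
(\Delta f)(x)\,(\Delta f)(x')\ge c\{e(x)^2+e(x')^2\}-C\{e(x)-e(x')\}^2 .
$$
The first term contributes at least $cg^d\|e\|^2$ to the integral in (7).

For the second term, change one coordinate at a time. On each axis-parallel line, approximate $e$ by a piecewise polynomial $P$ of degree $r$ on equal intervals of length $h\in[A_0g,2A_0g]$. The error is at most $2h^s$. For a shift $|t|\le g$, Markov's inequality and the equivalence of norms on $\Pi_r$ give
$$
\int\{P(u+t)-P(u)\}^2du\le C\,\frac gh\int P^2 ,
$$
where $u$ and $u+t$ range over $[0,1]$. So the second term contributes at most $Cg^d\{\|e\|^2/A_0+(A_0g)^{2s}\}$ in absolute value.

Choose first $A_0$ and then $A$ large. Since $g^s\le\|e\|/A$, conditionally on $\hat Q$ the mean of $U(\hat Q)/\sigma_n$ is at least $c\|e\|^2/\rho_n^2$. By (8), its variance is at most $C(1+\|e\|^2/\rho_n^2)$. Chebyshev's inequality bounds the probability of acceptance by $C/A^2+o(1)$.

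### Proof of (c)

We begin with a separation argument. Let $\phi_{\mathbf j}$ be $N^d$ functions with disjoint supports and equal norms, and put $\rho=\|\sum\phi_{\mathbf j}\|$. Let $\omega_{\mathbf j}$ be independent random signs. For any fixed $q$, each index with $\omega_{\mathbf j}\langle\phi_{\mathbf j},q\rangle\le0$ contributes at least $\rho^2N^{-d}$ to $\|\sum\omega_{\mathbf j}\phi_{\mathbf j}-q\|^2$. Hoeffding's inequality therefore gives
$$
P\Big(\Big\|\sum\omega_{\mathbf j}\phi_{\mathbf j}-q\Big\|<\rho/2\Big)\le e^{-N^d/8}. \tag{9}
$$
Below we write $\varsigma_\omega=\sum_{\mathbf j}\omega_{\mathbf j}\beta_{\mathbf j}^{\{1,\dots,d\}}$ and $\chi_2=\int(\chi')^2$.

*The first bound.* Let $N=\lceil An^{2/(4s+d)}\rceil$ and consider the laws (6) with $q=a\varsigma_\omega$. Here $\rho\asymp a$. Since $w_s<d$, Theorem 1 provides a $\rho/4$-net of $\mathcal Q$ with $\exp(o(N^d))$ elements. By (9), $a\varsigma_\omega$ is at distance at least $\rho/4$ from $\mathcal Q$ with probability tending to one.

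The second moment of the likelihood ratio of the mixture with respect to $P_0^{2n}$ is
$$
E_{\omega,\omega'}\big(1+\chi_2a^2\langle\varsigma_\omega,\varsigma_{\omega'}\rangle\big)^{2n}\le\exp(Cn^2a^4N^{-d})\le\exp(CA^{-(4s+d)}).
$$
For large $A$, the total variation distance is thus as small as we wish. Since $0\in\mathcal H$, the first bound follows.

*The second bound.* Let $N=\lceil n^{1/(2s+w)}\rceil$ and $m=\lceil\log_2n\rceil$. Put $b(x)=a\sum_{\mathbf i}\beta_{\mathbf i}^W(x)$ and $q_\theta=a\sum_{\mathbf i}\theta_{\mathbf i}\beta^W_{\mathbf i}$, with $W$ from Lemma 5.

Let $\mu_0$ and $\mu_1$ be the laws of $j/m$, where $j$ is binomial with parameters $(m,1/2)$ and is conditioned to be even or odd, respectively. Their moments of order less than $m$ agree, because $\sum_j(-1)^j\binom mjj^l=0$ for $l<m$. Under the null prior the $\theta_{\mathbf i}$ are independent with law $\mu_0$. Under the alternative prior they are independent with law $\mu_1$.

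Apply (9) to the bumps that make up $b\varsigma_\omega/(2m)$, for which $\rho\asymp a/m$. Take a union bound over a $\rho/4$-net of $\mathcal Q$ and over all $\theta\in\{0,1/m,\dots,1\}^{N^w}$. There are $\exp(o(N^d))$ such pairs. So there is a fixed $\omega$ for which all the functions
$$
q_\theta+b\varsigma_\omega/(2m) \tag{10}
$$
are at distance at least $ca/m$ from $\mathcal Q$. They belong to $\Sigma(s)$ if $c_0$ is small.

Define
$$
T_x(u)=u+\frac{b(x)\varsigma_\omega(x)}{2m}\operatorname{dist}\Big(\frac{mu}{b(x)},\,2\mathbb Z\Big),
$$
with $T_x(u)=u$ if $b(x)=0$. This map is increasing, with slopes in $[1/2,3/2]$. Under both priors draw $(X,U)$ from $P_{q_\theta}$ and set $Y=T_X(U)$.

By equivariance, the conditional quantile of $Y$ is $T_x(q_\theta(x))$. It equals $q_\theta\in\mathcal Q$ under the null prior and (10) under the alternative prior. Assumptions 1 and 2 hold in both cases. Since $T_x$ does not depend on $\theta$, it suffices to compare the two mixtures for the pairs $(X_i,U_i)$.

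Given the design, both mixtures factorize over the $N^w$ cells. In a cell with $n_{\mathbf i}$ observations, the likelihood ratio with respect to $P_0$ is
$$
\prod_i\{1-\theta_{\mathbf i}b(X_i)\chi'(U_i)\}=\sum_l\theta_{\mathbf i}^{\,l}\,e_l .
$$
Under $P_0$ the $e_l$ are orthogonal, and $Ee_l^2\le\binom{n_{\mathbf i}}l(\chi_2a^2)^l$. The terms with $l<m$ cancel between the two priors. Moreover $E\binom{n_{\mathbf i}}l\le(2nN^{-w})^l$, and $2nN^{-w}\chi_2a^2\le1/4$ for small $c_0$.

Hence the expected total variation distance in one cell is at most $\frac12(\sum_{l\ge m}4^{-l})^{1/2}\le2^{-m}$. The distance between the two mixtures is at most $N^w2^{-m}\to0$. Since $a/m\asymp n^{-s/(2s+w)}/\log n$, the proof is complete. □

## References

Ai, C., Chen, X., Wu, Z. (2026). Adaptive hypothesis testing for nonparametric quantile IV models with many endogenous regressors. arXiv:2612.48573.

Arnol'd, V. I. (1957). On the representability of a function of two variables in the form $\chi[\varphi(x)+\psi(y)]$. *Uspekhi Matematicheskikh Nauk*, *12*(2), 119–121.

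Baraud, Y., Birgé, L. (2014). Estimating composite functions by model selection. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, *50*, 285–314.

Buck, R. C. (1982). Nomographic functions are nowhere dense. *Proceedings of the American Mathematical Society*, *85*, 195–199.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probability Theory and Related Fields*, *75*, 261–277.

Dette, H., Scheder, R. (2011). Estimation of additive quantile regression. *Annals of the Institute of Statistical Mathematics*, *63*, 245–265.

Dette, H., Guhlich, M., Neumeyer, N. (2015). Testing for additivity in nonparametric quantile regression. *Annals of the Institute of Statistical Mathematics*, *67*, 437–477.

Fredman, M. L. (1976). How good is the information theory bound in sorting? *Theoretical Computer Science*, *1*, 355–361.

Horowitz, J. L., Lee, S. (2005). Nonparametric estimation of an additive quantile regression model. *Journal of the American Statistical Association*, *100*, 1238–1249.

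Horowitz, J. L., Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Annals of Statistics*, *35*, 2589–2619.

Ingster, Y. I., Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York: Springer.

Járai, A. (2005). *Regularity Properties of Functional Equations in Several Variables*. New York: Springer.

Juditsky, A. B., Lepski, O. V., Tsybakov, A. B. (2009). Nonparametric estimation of composite functions. *Annals of Statistics*, *37*, 1360–1404.

Kohler, M., Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. *Annals of Statistics*, *49*, 2231–2249.

Kolmogorov, A. N. (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR*, *114*, 953–956.

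Lepski, O., Nemirovski, A., Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, *113*, 221–253.

Robertson, N., Seymour, P. D. (1991). Graph minors. X. Obstructions to tree-decomposition. *Journal of Combinatorial Theory, Series B*, *52*, 153–190.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics*, *48*, 1875–1897.

Stone, C. J. (1985). Additive regression and other nonparametric models. *Annals of Statistics*, *13*, 689–705.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

Vitushkin, A. G. (1954). On Hilbert's thirteenth problem. *Doklady Akademii Nauk SSSR*, *95*, 701–704.

Zheng, J. X. (1998). A consistent nonparametric test of parametric regression models under conditional quantile restrictions. *Econometric Theory*, *14*, 123–138.
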